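# Frame Averaging Is Smooth Exactly up to Quasianalyticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted frame averaging makes an ordinary network equivariant with finitely many evaluations, and it can preserve continuity and infinite differentiability. Many networks are real-analytic. We ask whether averaging can preserve this too, and answer the question for $\mathrm{SO}(d)$ and $\mathrm O(d)$ acting on $n>d\ge2$ labeled vectors that span $\mathbb R^d$. If $n\ge d+2$ or $d$ is even, no finite number of frames preserves analyticity, even with negative weights. The exact threshold is the Denjoy–Carleman condition. Every non-quasianalytic class can be preserved with the same number of frames as continuity, and no quasianalytic class can be preserved at all. In the remaining case, $n=d+1$ with $d$ odd, analytic frames exist. Their least size for $\mathrm{SO}(d)$ is one when $d=3,7$ and four otherwise, and for $\mathrm O(d)$ it is twice as large. For a free action of any connected compact Lie group on a compact analytic submanifold of a representation, analytic frames exist exactly when the rational characteristic classes vanish.

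## 1 Introduction

A model of a physical system should respond predictably when its input is rotated. Frame averaging obtains this behavior from an arbitrary network, called the backbone, by evaluating it in several input-dependent coordinate systems and combining the answers (Puny et al., 2022). Giving these frames input-dependent weights keeps the prediction continuous (Pozdnyakov and Ceriotti, 2023; Dym et al., 2024). Frick and Kenschaft (2026) showed that, in fixed dimension, $\Theta(n)$ frames are necessary and sufficient for continuity on $n$ labeled vectors of full rank.

They also studied higher regularity. Their determinant weights of exponent $2k$ give $C^{2k-1}$ predictions, and a smooth cutoff gives $C^\infty$ predictions. A backbone built from linear layers, softmax and activations such as tanh or GELU is more regular still, since it is real-analytic. Analyticity is the property that makes spectral expansions converge geometrically. It is also the standard hypothesis for exponentially long energy conservation in symplectic simulation (Benettin and Giorgilli, 1994). Averaging over the whole group preserves it. We ask whether finitely many frames can.

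Planar rotations show the difficulty. Write the input vectors as complex numbers $z_j$, and give the frames $g=\pm z_j/|z_j|$ weights proportional to $|z_j|^{2k}$. The average of $g^{2l}$ is
$$\frac{\sum_j z_j^{\,k+l}\,\bar z_j^{\,k-l}}{\sum_j|z_j|^{2k}}.$$
This is analytic for $0\le l\le k$, but for $l>k$ it is singular where a vector vanishes. Raising $k$ only postpones the problem to a higher frequency. To hide a disappearing frame from every frequency, its weight must vanish to infinite order, which a nonzero analytic function cannot do.

Our main result shows that this difficulty affects every construction, apart from one family of input sizes (Theorem 1). It also shows that there is no other obstacle. Whenever a regularity class contains bump functions, a smallest continuous frame can be made to preserve that class without adding any frames.

Two consequences concern models in use. Outside the exceptional sizes, any frame computed by arithmetic, comparisons, roots and polar decompositions has a finite limit on its smoothness (Corollary 7). At the same sizes, for any fixed frame, the averaged prediction of a tanh network fails to be analytic for almost every choice of network parameters (Corollary 8).

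The exceptional sizes are $n=d+1$ with $d$ odd. Here frames can merge and separate, so that none has to disappear. The four roots of $\zeta^4=w^3\bar w$ give an analytic frame, and Adams' theorem on the Hopf invariant shows that three frames suffice only in the dimensions where one already does.

## 2 Setting and main result

Let $\mathcal M^{\rm fr}_{d,n}$ be the set of real $d\times n$ matrices of rank $d$, and let $G$ be $\mathrm{SO}(d)$ or $\mathrm O(d)$. A *weighted frame* is a weakly continuous family of finitely supported probability measures $\mu_A$ on $G$ with $\mu_{RA}=R_*\mu_A$. Points of the support are called *atoms*. A backbone $f$ with values in an orthogonal representation $\rho$ has the prediction
$$F_f(A)=\int_G\rho(g)\,f(g^{-1}A)\,d\mu_A(g).\tag{1}$$
Polynomial backbones are always taken to be scalar, with $\rho$ trivial. A frame *preserves* a class of functions if $F_f$ lies in the class whenever $f$ does.

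Let $1=M_0\le M_1\le\cdots$ be a log-convex sequence. The Denjoy–Carleman class $C^M$ consists of the smooth functions that locally satisfy
$$|\partial^\alpha f|\le C\,R^{|\alpha|}\,|\alpha|!\,M_{|\alpha|}\qquad\text{for all }\alpha$$
with some constants $C,R$. Taking $M_r=1$ gives the analytic class $C^\omega$. Each class contains $C^\omega$ and is closed under products and composition, so it makes sense on analytic manifolds.

A function is *flat* at a point if it vanishes there together with all its derivatives. A class is *quasianalytic* if, on a connected domain, only the zero function is flat anywhere. By the Denjoy–Carleman theorem, this happens exactly when
$$\sum_{r\ge0}\frac{M_r}{(r+1)M_{r+1}}=\infty.\tag{2}$$
Otherwise the class contains cutoff functions equal to one near any compact set and supported in any given neighborhood of it (Hörmander, 1983, Sections 1.3–1.4; Thilliez, 2008).

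Write $\mathrm{wfr}_G$ for the least worst-case support size of a weighted frame on $\mathcal M^{\rm fr}_{d,n}$. Write $\mathrm{wfr}^M_G$ and $\mathrm{wfr}^\omega_G$ for the same minimum over frames preserving $C^M$ and $C^\omega$.

**Theorem 1** (The smoothness threshold)**.** *Let $n>d\ge2$ and $G\in\{\mathrm O(d),\mathrm{SO}(d)\}$.*

*(a) If $C^M$ is not quasianalytic, then $\mathrm{wfr}^M_G=\mathrm{wfr}_G$.*

*(b) If $C^M$ is quasianalytic, and $n\ge d+2$ or $d$ is even, then every weighted frame sends some monomial backbone to a prediction outside $C^M$. This holds even if negative weights are allowed and the finite supports have no common size bound.*

*(c) If $n=d+1$ and $d$ is odd, then*
$$\mathrm{wfr}^\omega_{\mathrm{SO}(d)}=\begin{cases}1,&d=3,7,\\4,&\text{otherwise,}\end{cases}\qquad\quad \mathrm{wfr}^\omega_{\mathrm O(d)}=2\,\mathrm{wfr}^\omega_{\mathrm{SO}(d)}.$$

For example, take $d=3$ and $n\ge5$. Derivative growth $R^r\,r!\,(\log(r+e))^{ar}$ can be preserved with linearly many frames for every $a>1$, and with no finite number for $0\le a\le1$.

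The proofs take place on the Stiefel manifold $\mathrm{St}_{d,n}=\{U:UU^\top=I_d\}$. Frames restrict to it, and they extend from it through the analytic equivariant map $A\mapsto(AA^\top)^{-1/2}A$. More generally, let a compact Lie group $G$ act orthogonally on a Euclidean space and freely on an invariant compact connected analytic submanifold $X$. Write $q\colon X\to B=X/G$ for the quotient, which is an analytic principal bundle. We use this notation throughout.

**Theorem 2** (Topological characterization)**.** *For connected $G$, the following are equivalent.*

1. *Some weighted frame on $X$ of bounded support size preserves analyticity.*
2. *The map $q^*\colon H^*(B;\mathbb Q)\to H^*(X;\mathbb Q)$ is injective.*
3. *All rational characteristic classes of $q$ of positive degree vanish.*

Section 4 proves Theorem 1(a), and Section 5 proves Theorem 1(b). Section 6 constructs analytic frames. Appendices A.1 and A.2 complete Theorem 1(c) and Theorem 2.

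## 3 Related work

**Continuous and smooth frames.** Dym et al. (2024) proved impossibility results for continuous canonicalization and for finite unweighted planar frames, and used weights to overcome them. Proposition 5 shows that weights lose this advantage in a quasianalytic class. Pozdnyakov and Ceriotti (2023) obtained smooth predictions with cutoffs. Tahmasebi and Jegelka (2025) studied which backbones remain differentiable after canonicalization.

The closest work is Frick and Kenschaft (2026), whose setting we adopt. Their sharpness result concerns determinant weights, and their smooth frames come from an atlas of local frames. Our obstruction applies to all weights. Our smoothing also applies to optimal frames that are smaller than any atlas. Their support bound grows with the cup length of $\ker q^*$. For analytic frames, Theorem 2 makes the support infinite as soon as this kernel is nonzero, and finite otherwise.

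**Algebraic and topological tools.** Recovering atoms from moment determinants goes back to Prony and Kronecker. Lemma 4 is a smooth analogue of the divisibility argument in Fatou's lemma on rational power series. Lemma 6 is the transfer for ramified coverings (Smith, 1983; Dold, 1986). The root covers of Section 6 are motivated by real-fibered morphisms (Kummer and Shamovich, 2020). Lemma 13 adapts the idea of killing torsion cohomology by finite covers, as in Bhatt (2012).

## 4 Smoothing without additional frames

Convolving a frame in the input variable would destroy its finite support. Instead we move and reweight the atoms already present.

Call a frame *locally $C^M$* at a point of $B$ if, for an analytic local section $\sigma$ and all nearby $b$,
$$\mu_{\sigma(b)}=\sum_{i=1}^m w_i(b)\,\delta_{g_i(b)}$$
with $w_i$ and $g_i$ of class $C^M$. Atoms may coincide and weights may vanish, so $m$ may exceed the support size. The condition does not depend on $\sigma$. By (1), a frame that is locally $C^M$ everywhere preserves $C^M$, $C^\infty$ and every $C^r$. Theorem 1(a) therefore follows from the next statement.

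**Proposition 3** (Smoothing)**.** *Suppose $C^M$ is not quasianalytic. If $X$ has a weighted frame with at most $k$ atoms at each input, then it has one with at most $k$ atoms that is locally $C^M$ everywhere.*

*Proof.* Let $\mathcal P_k$ be the compact space of probability measures on $G$ with at most $k$ atoms. Give it the Wasserstein metric $W_1$ of a bi-invariant metric on $G$.

*A local contraction.* Fix $\lambda\in\mathcal P_k$ with atoms $h_i$. Choose $r>0$ so that the balls of radius $2r$ about them are disjoint and lie in exponential charts. Let $\kappa$ be a $C^M$ cutoff on the Lie algebra, equal to one for $|\xi|\le r$ and supported in $|\xi|<2r$. For $t\in[0,1]$ put
$$\psi_t(h_i\exp\xi)=h_i\exp\big((1-t\kappa(\xi))\xi\big)$$
on these balls, and let $\psi_t$ be the identity elsewhere. Let $\beta\colon G\to[0,1]$ be of class $C^M$, supported in the balls of radius $r$, with $\beta(h_i)=1$. When $\int\beta\,d\mu>0$, define
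$$\Phi_t\mu=\frac{(\psi_t)_*\big((1-t+t\beta)\mu\big)}{\int(1-t+t\beta)\,d\mu}.$$
This is continuous in $(t,\mu)$ and never increases the number of atoms. Moreover $\Phi_0\mu=\mu$, $\Phi_t\lambda=\lambda$, and $\operatorname{supp}\Phi_1\mu\subseteq\operatorname{supp}\lambda$. For every $\eta>0$ there is thus an open neighborhood $N(\lambda,\eta)$ of $\lambda$ on which all the $\Phi_t$ are defined and take values within $\eta$ of $\lambda$.

*One modification.* Let $W\subseteq B$ be open with an analytic section $\sigma_W$, and suppose $\mu_{\sigma_W(b)}\in N(\lambda,\eta)$ for all $b\in W$. Given a compact set $C\subset W$, choose $C^M$ cutoffs $s,t\colon B\to[0,1]$ supported in $W$, with $s=1$ near $C$ and $t=1$ on $\operatorname{supp}s$. Set
$$\mu'_{\sigma_W(b)}=(1-s(b))\,\Phi_{t(b)}\mu_{\sigma_W(b)}+s(b)\,\lambda.$$
Extend this equivariantly, and leave $\mu$ unchanged outside $W$.

Where $s>0$, both terms are supported on the atoms of $\lambda$. Hence $\mu'$ has at most $k$ atoms everywhere. It is locally $C^M$ near $C$ and wherever $\mu$ was. Since $W_1$-balls are convex, it differs from $\mu$ by at most $2\eta$ at every input.

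*Finitely many rounds.* Let $D=\dim B$ and $\varepsilon_{D+1}=1$. For $c=D,\dots,0$, put $\eta_c=\varepsilon_{c+1}/8$. Choose $0<\varepsilon_c\le\varepsilon_{c+1}/2$ so that every subset of $\mathcal P_k$ of diameter at most $\varepsilon_c$ lies in some $N(\lambda,\eta_c)$.

Take a finite cover of $B$ by open sets $W$ with sections $\sigma_W$, such that each set $\{\mu_{\sigma_W(b)}:b\in W\}$ has diameter at most $\varepsilon_0$. Using open stars in the barycentric subdivision of a fine triangulation, we may split the cover into families $0,\dots,D$ of pairwise disjoint sets. Choose compact sets $C_W\subset W$ that still cover $B$.

In round $c$, apply the modification with $\eta_c$ to each set of family $c$. If all the diameters were at most $\varepsilon_c$ before the round, they are at most $\varepsilon_c+4\eta_c\le\varepsilon_{c+1}$ after it. Every round is therefore possible. After the last one, the frame is locally $C^M$ on every $C_W$. □

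## 5 How smooth can a finite average be?

Pushing $\mu_x$ forward by $g\mapsto g^{-1}x$ gives a measure $\nu_x$ on the orbit of $x$. It satisfies $\nu_{gx}=\nu_x$, and $F_f(x)=\int f\,d\nu_x$ for scalar $f$. The lower bounds use only the following properties.

Let $\mathcal A$ be an algebra of smooth functions on $X$ that contains the polynomials and in which no nonzero element is flat at any point. An *$\mathcal A$-family* assigns to each $x$ a finitely supported signed measure $\nu_x$ on the orbit $Gx$. We require that $\nu_{gx}=\nu_x$, that not all $\nu_x$ are zero, and that $x\mapsto\int f\,d\nu_x$ lies in $\mathcal A$ for every polynomial $f$.

### 5.1 Atoms cannot disappear

**Lemma 4** (Discontinuity forces flatness)**.** *Let $H$ be smooth, and let $u$ be a bounded real function on $\{H\ne0\}$. Suppose that $Hu^j$ is the restriction of a smooth function $H_j$ for every $j\ge1$. If $H$ is not flat at $x_0$, then $u(x)$ has a limit as $x\to x_0$ through $\{H\neq0\}$.*

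*Proof.* Put $H_0=H$. For a polynomial $P(t)=\sum p_jt^j$, put $H_P=\sum p_jH_j$, so that $H_P=H\cdot P(u)$ where $H\ne0$.

Suppose $x_i\to x_0$ and $u(x_i)\to c$. Fix a polynomial $a$ and an integer $r\ge1$, and let $P_i(t)=a(t)(t-u(x_i))^r$. Near $x_i$ the function $u=H_1/H$ is smooth, so all derivatives of $H_{P_i}$ of order less than $r$ vanish at $x_i$. The $P_i$ have bounded degree and converge coefficientwise. Hence all derivatives of $H_{a(t)(t-c)^r}$ of order less than $r$ vanish at $x_0$.

If $u$ had two cluster values $c\ne c'$ at $x_0$, we could write $1=a(t)(t-c)^r+a'(t)(t-c')^r$. Then $H$ would vanish to order $r$ at $x_0$ for every $r$. So the bounded function $u$ has only one cluster value. □

Let $\mathrm{SP}^kX=X^k/S_k$ be the space of unordered $k$-tuples, with repetition allowed.

**Proposition 5** (The unweighted atoms vary continuously)**.** *The support sizes of an $\mathcal A$-family have a finite maximum $k\ge1$. There is a continuous map $s\colon B\to\mathrm{SP}^kX$ such that all points of $s(b)$ lie in $q^{-1}(b)$, and $s(q(x))$ lists the $k$ distinct atoms of $\nu_x$ for all $x$ in a dense open set.*

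*Proof.* For tuples $\varphi,\psi$ of polynomials of equal length, define
$$K_{\varphi\psi}(x)=\det\Big(\int\varphi_a\psi_c\,d\nu_x\Big)_{a,c}\in\mathcal A.$$
By interpolation, the bilinear form $(f,f')\mapsto\int ff'\,d\nu_x$ on polynomials has rank $|\operatorname{supp}\nu_x|$. The inputs with at most $l$ atoms are therefore the common zeros of the determinants of size $l+1$. By Baire's theorem, one of these closed sets has interior. The corresponding determinants are flat there, so they vanish identically. This bounds the support sizes.

Now use tuples of length $k$. Where $\nu_x$ has fewer than $k$ atoms, $K_{\varphi\psi}(x)=0$. Where $\nu_x=\sum_{i=1}^kw_i\delta_{y_i}$, the moment matrix factors, giving
$$K_{\varphi\psi}=\Big(\prod_iw_i\Big)\Delta_\varphi\Delta_\psi,\qquad\Delta_\varphi=\det\big(\varphi_a(y_i)\big)_{a,i}.\tag{3}$$
Choose $\varphi$ with $H=K_{\varphi\varphi}$ not identically zero. Then $H$ is nowhere flat, and $\Omega=\{H\ne0\}$ is invariant, open and dense.

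For a polynomial $f$, let $N_f=\prod_if(y_i)$ on $\Omega$. This function is bounded because $X$ is compact. Multiplying every entry of $\varphi$ by $f^j$ in (3) gives
$$H\,N_f^{\,j}=K_{f^j\varphi,\varphi}\quad\text{on }\Omega,\qquad j\ge1.\tag{4}$$
By Lemma 4, each $N_f$ has a limit at every point of $X$.

The functions $\prod_if(y_i)$ separate the points of $\mathrm{SP}^kX$, as one sees by taking $f=t-\ell$ with $t$ constant and $\ell$ linear. Since $\mathrm{SP}^kX$ is compact, the map $x\mapsto\{y_1,\dots,y_k\}$ on $\Omega$ has a limit at every point of $X$. It therefore extends continuously. The extension is invariant and lists points of the orbit of $x$, so it descends to $B$. □

### 5.2 The obstruction from rational cohomology

We use a standard fact about a finite group $\Gamma$ acting smoothly on a compact manifold $Z$. For any cohomology theory $h$ with values in $\mathbb Z[1/|\Gamma|]$-modules, pullback is an isomorphism
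$$h(Z/\Gamma)\cong h(Z)^\Gamma.\tag{5}$$
Indeed, taking invariants is exact and the two sides agree on orbits, so induction over equivariant cells applies.

In particular, each $\alpha\in H^*(Z;\mathbb Q)$ determines a class $\alpha^{[k]}$ on $\mathrm{SP}^kZ$ whose pullback to $Z^k$ is $\sum_i\mathrm{pr}_i^*\alpha$. This construction is linear and natural in $Z$.

**Lemma 6** (Transfer)**.** *For $s$ as in Proposition 5 and $\alpha\in H^*(B;\mathbb Q)$, we have $s^*(q^*\alpha)^{[k]}=k\alpha$. In particular, $q^*$ is injective.*

*Proof.* The composite of $s$ with $\mathrm{SP}^kq$ is the diagonal map $B\to\mathrm{SP}^kB$. This map factors through $B^k$, so it pulls $\alpha^{[k]}$ back to $k\alpha$. □

*Proof of Theorem 1(b).* Let $X=\mathrm{St}_{d,n}$, which is connected, and let $\mathcal A=C^M(X)$. Suppose every monomial has its prediction in $C^M$.

For $G=\mathrm{SO}(d)$ we obtain an $\mathcal A$-family, so $q^*$ is injective. Here $B$ is the oriented Grassmannian, and $q^*$ kills the characteristic classes of its tautological bundle $\gamma_d$. Rationally, $p_1(\gamma_d)\ne0$ when $n\ge d+2$, and $e(\gamma_d)\ne0$ when $n>d$ and $d$ is even (Frick and Kenschaft, 2026, Lemma 12). This is a contradiction.

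For $G=\mathrm O(d)$, let $\mu^+$ be the restriction of $\mu$ to $\mathrm{SO}(d)$. It is $\mathrm{SO}(d)$-equivariant. It is not identically zero, because reflecting the input exchanges the two components of $\mathrm O(d)$. Let $D_I$ denote the maximal minors of a $d\times n$ matrix. Cauchy–Binet gives $\det g=\sum_ID_I(g^{-1}U)D_I(U)$. Since $\mu^+=\frac12(1+\det g)\mu$, its predictions are
$$F_f^+=\tfrac12F_f+\tfrac12\sum_ID_I\,F_{fD_I}\in\mathcal A.\tag{6}$$
Thus $\mu^+$ gives an $\mathcal A$-family for $\mathrm{SO}(d)$, and the same contradiction follows. □

In both corollaries below, assume that $n\ge d+2$ or $d$ is even.

**Corollary 7** (Algebraic frames)**.** *Suppose the triples consisting of an input, one of its atoms and that atom's weight form a semialgebraic set. Then some monomial backbone has a prediction that is not $C^r$ for some finite $r$.*

*Proof.* The finite fibers of a semialgebraic set have bounded size, so predictions of monomials are semialgebraic. A $C^\infty$ semialgebraic function on an open set is analytic (Bochnak et al., 1998, Proposition 8.1.8). Apply Theorem 1(b). □

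**Corollary 8** (Almost every network)**.** *Let $f_\theta(A)$ be a scalar backbone that is jointly analytic in $A$ and $\theta\in\mathbb R^P$. Suppose that under some affine substitution $\theta=\theta(v,c)$ it becomes $\sigma(\langle v,A\rangle+c)$, where $v\in\mathbb R^{d\times n}$, $c\in\mathbb R$ and $\sigma$ is not a polynomial. For any fixed weighted frame, the parameters $\theta$ with an analytic prediction form a set of measure zero.*

Every fully connected tanh network satisfies the hypothesis, by keeping one neuron in each layer. Appendix A.3 gives the proof.

## 6 Analytic frames from roots

Proposition 5 still allows atoms to merge and to be permuted along loops. The following equation achieves this while keeping averages analytic.

**Lemma 9** (Averages over roots)**.** *Let $w(z)$ be a complex-valued real-analytic function near $z_0\in\mathbb R^p$, let $N\ge1$, and consider*
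$$\zeta^{2N}=w(z)^{N+1}\,\overline{w(z)}^{\,N-1}.\tag{7}$$
*Suppose $f(z,\zeta)$ is real-analytic near every solution with $z=z_0$. Then its average over the $2N$ roots, counted with multiplicity, is real-analytic near $z_0$.*

*Proof.* If $w(z_0)\ne0$, the roots are simple and depend analytically on $z$.

Otherwise expand $f=\sum_{j,l}c_{jl}(z)\zeta^j\bar\zeta^{\,l}$, where the $c_{jl}$ are holomorphic and bounded by $CR^{j+l}$ on a fixed complex neighborhood of $z_0$. Averaging removes every term with $j\not\equiv l\pmod{2N}$. Equation (7) gives $|\zeta|=|w|$, so a remaining term with $j\ge l$ has
$$\zeta^j\bar\zeta^{\,l}=(w\bar w)^l\,\big(w^{N+1}\bar w^{N-1}\big)^{(j-l)/2N}.$$
This is a monomial of degree $j+l$ in $w$ and $\bar w$. The case $j<l$ is conjugate. Both $w$ and $\bar w$ extend holomorphically in $z$ and vanish at $z_0$. The averaged series therefore converges uniformly on a smaller complex neighborhood. □

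The *root cover* of a compact set $Z\subset\mathbb R^p$, for a polynomial $w$, is the set of pairs $(z,\zeta)\in Z\times\mathbb C$ satisfying (7). A *root tower* is obtained by finitely many such steps, each using a polynomial in all the real coordinates introduced so far. Its *degree* is the product of the numbers $2N$. We embed $B$ analytically in some $\mathbb R^p$ (Morrey, 1958).

**Lemma 10** (From sections to frames)**.** *Let $Y\to B$ be a root tower of degree $m$. Suppose a continuous map $\tau_0\colon Y\to X$ satisfies $q(\tau_0(b,\zeta))=b$. Then a weighted frame with at most $m$ atoms preserves analyticity.*

*Proof.* Approximate $\tau_0$ uniformly by a polynomial map $T$ into the ambient space of $X$. Let $\tau(b,\zeta)$ be the point of $q^{-1}(b)$ nearest to $T(b,\zeta)$. The fibers have tubular neighborhoods of a common radius. For a close enough approximation, $\tau$ is therefore defined near $Y$, and it is analytic by the implicit function theorem.

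Let $g(x,\zeta)$ be the unique group element with $g(x,\zeta)^{-1}x=\tau(q(x),\zeta)$. It is analytic, and equivariant in $x$. Give weight $1/m$ to $g(x,\zeta)$ for each of the $m$ solutions $\zeta$ over $q(x)$, with multiplicity. Roots vary continuously, so this is a weighted frame.

For analytic $f$, the function $\rho(g)f(g^{-1}x)$ is analytic in $(x,\zeta)$. Applying Lemma 9 to each step of the tower, beginning with the last, shows that its average is analytic. When $X=\mathrm{St}_{d,n}$, the same argument applies to $\rho(g)f(g^{-1}A)$ on $\mathcal M^{\rm fr}_{d,n}$. □

Now let $n=d+1$ and $G=\mathrm{SO}(d)$. The quotient map $q$ sends $U$ to the oriented unit normal of its row space, so $B=S^d$. Using $q(U)$ and the rows of $U$ as columns identifies $X$ with $\mathrm{SO}(d+1)$, and $q$ with the first-column map.

**Proposition 11** (Four frames)**.** *If $d$ is odd and $n=d+1$, then $\mathrm{wfr}^\omega_{\mathrm{SO}(d)}\le4$.*

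*Proof.* Let $R_b$ be the reflection in $b^\perp$. The first column of $R_bR_{e_1}$ defines a self-map of $S^d$ of degree $1+(-1)^{d+1}=2$. Writing $S^d\subset\mathbb C\times\mathbb R^{d-1}$, the map $h(\zeta,v)=(\zeta^2/|\zeta|,v)$, with $h(0,v)=(0,v)$, also has degree two. The two maps are homotopic. Homotopy lifting then gives a continuous map $\tilde h\colon S^d\to X$ with $q\tilde h=h$.

Consider the root cover
$$Y=\{(w,v,\zeta):(w,v)\in S^d,\ \zeta^4=w^3\bar w\}.$$
It is the union of the closed sets $Y_\pm$ on which $\zeta^2=\pm w|w|$, and these meet only where $\zeta=0$. Define $\tau_0=\tilde h(\zeta,v)$ on $Y_+$ and $\tau_0=\tilde h(i\zeta,v)$ on $Y_-$. Then $\tau_0$ is continuous and $q\tau_0=(w,v)$. Apply Lemma 10. □

The matching lower bound is proved in Appendix A.1.

**Proposition 12** (Three frames)**.** *Let $d\ge2$. If $\mathrm{St}_{d,d+1}$ has a $C^\omega$-family for $\mathrm{SO}(d)$ with at most three atoms, then $d\in\{3,7\}$.*

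*Proof of Theorem 1(c).* For $d=3,7$, multiplication by the imaginary quaternion or octonion units gives a polynomial orthonormal tangent frame of $S^d$. This is an analytic section of $q$, so one frame suffices. For the other odd $d$, Propositions 11 and 12 give exactly four.

Fix a reflection $J$. If $\mu$ is an $\mathrm{SO}(d)$-frame preserving analyticity, then $\frac12\mu_A+\frac12J_*\mu_{JA}$ is an $\mathrm O(d)$-frame with at most twice as many atoms. Its prediction $\frac12F_f(A)+\frac12\rho(J)F_f(JA)$ is analytic.

Conversely, let $\mu$ be an $\mathrm O(d)$-frame preserving analyticity. By (6), $\mu^+$ gives a $C^\omega$-family for $\mathrm{SO}(d)$. Its maximal support size $k^+$ is at least one, and at least four unless $d=3,7$. This maximum is attained on a dense open set $\Omega$. For $U\in\Omega\cap J\Omega$,
$$|\operatorname{supp}\mu_U|=|\operatorname{supp}\mu^+_U|+|\operatorname{supp}\mu^+_{JU}|=2k^+.\qquad\square$$

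## 7 Conclusions and open questions

When $n\ge d+2$ or $d$ is even, the number of frames needed to preserve a Denjoy–Carleman class takes only two values. It equals the continuous optimum when the series (2) converges, and it is infinite when the series diverges. In the remaining cases we determined the analytic optimum exactly.

The obstruction concerns frames chosen independently of the backbone and defined on all inputs with $AA^\top=I_d$. It does not exclude analytic predictions on a smaller domain, or for polynomial backbones of bounded degree. We have not measured its numerical effect.

Open questions include the exact counts at $n=d+1$ for quasianalytic classes larger than $C^\omega$, the least support size in Theorem 2, and the best energy-conservation time that frame-averaged potentials can guarantee in symplectic simulation.

## References

J. F. Adams. On the non-existence of elements of Hopf invariant one. *Annals of Mathematics*, 72:20–104, 1960.

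G. Benettin and A. Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *Journal of Statistical Physics*, 74:1117–1143, 1994.

B. Bhatt. Annihilating the cohomology of group schemes. *Algebra & Number Theory*, 6:1561–1577, 2012.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

A. Dold. Ramified coverings, orbit projections and symmetric powers. *Mathematical Proceedings of the Cambridge Philosophical Society*, 99:65–72, 1986.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In *International Conference on Machine Learning*, 2024.

F. Frick and N. Kenschaft. Continuous equivariant learning with linearly many frames. Preprint, 2026.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

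W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.

M. Kummer and E. Shamovich. Real fibered morphisms and Ulrich sheaves. *Journal of Algebraic Geometry*, 29:167–198, 2020.

C. B. Morrey. The analytic embedding of abstract real-analytic manifolds. *Annals of Mathematics*, 68:159–201, 1958.

S. N. Pozdnyakov and M. Ceriotti. Smooth, exact rotational symmetrization for deep learning on point clouds. In *Advances in Neural Information Processing Systems*, 2023.

O. Puny, M. Atzmon, H. Ben-Hamu, I. Misra, A. Grover, E. J. Smith, and Y. Lipman. Frame averaging for invariant and equivariant network design. In *International Conference on Learning Representations*, 2022.

R. T. Seeley. Eigenfunction expansions of analytic functions. *Proceedings of the American Mathematical Society*, 21:734–738, 1969.

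L. Smith. Transfer and ramified coverings. *Mathematical Proceedings of the Cambridge Philosophical Society*, 93:485–493, 1983.

B. Tahmasebi and S. Jegelka. Regularity in canonicalized models: A theoretical perspective. In *International Conference on Artificial Intelligence and Statistics*, 2025.

V. Thilliez. On quasianalytic local rings. *Expositiones Mathematicae*, 26:1–23, 2008.

## A Theory details and proofs

### A.1 Three frames do not suffice

We prove Proposition 12. Let $k\le3$ and $s\colon S^d\to\mathrm{SP}^kX$ be as in Proposition 5, and regard invariant analytic functions as functions on $S^d$. We first show that analyticity permits only even permutations of the atoms. The alternating group $A_k$ has odd order for $k\le3$, and this leads to a map of Hopf invariant one.

**Distinct atoms are analytic.** The ring of analytic germs at a point has unique factorization. By (4), $N_f$ lies in its fraction field, and $HN_f^j$ lies in the ring for all $j$. No irreducible germ can then occur in $N_f$ with negative exponent, so $N_f$ is analytic.

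Taking $f=t-\ell$ shows that $\prod_i(t-\ell(y_i))$ has analytic coefficients for every linear form $\ell$. Let $\Omega'\subseteq S^d$ be the open set where the points of $s$ are distinct. At a point of $\Omega'$, the forms $\ell$ that separate these points span the dual space, and simple roots depend analytically on the coefficients. Hence the $y_i$ have local analytic labelings on $\Omega'$.

**The map $s$ lifts to $X^k/A_k$.** For $k=1$ there is nothing to prove. Otherwise fix an ordered basis of the polynomials of degree less than $k$, and let $\varphi$ range over its $k$-element subsets. The vector $\Delta=(\Delta_\varphi)_\varphi$ is alternating in $y_1,\dots,y_k$. By interpolation, it is nonzero when these points are distinct. Choose $\psi$ such that the analytic vector $V=(K_{\varphi\psi})_\varphi$ is not identically zero. By (3) and density, $V$ is a scalar multiple of $\Delta$ on $\Omega'$.

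Near each point of $S^d$, divide $V$ by the greatest common divisor of its entries to obtain a vector $v$ of coprime analytic germs. These germs are also coprime as holomorphic germs, because their holomorphic greatest common divisor is conjugation-invariant up to a unit and can be chosen real. Their common complex zero set therefore has codimension at least two, so they remain coprime at nearby points.

It follows that the local vectors $v$ differ on overlaps by nowhere-zero analytic factors. Since $H^1(S^d;\mathbb Z/2)=0$, we may change their signs to make all these factors positive.

On $\Omega'$, the vector $\Delta$ is locally analytic and nowhere zero, so its entries are coprime. Thus $v$ is a nowhere-zero multiple of $\Delta$ there. Select the orderings of the atoms for which this multiple is positive. They form one $A_k$-orbit, which defines a continuous lift of $s$ over $\Omega'$.

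At a point outside $\Omega'$, two atoms coincide, and $s$ has only one preimage in $X^k/A_k$. By compactness, the lift extends continuously there. Call the resulting map $\tilde s\colon S^d\to X^k/A_k$.

**A stable map of odd degree.** We claim that there is a stable map $a\colon S^d\to X$ such that $qa$ has odd degree. For $k\le2$, the group $A_k$ is trivial, and the first coordinate of $\tilde s$ is a section of $q$.

For $k=3$, apply (5) to the theory of stable maps into $X$ with $3$ inverted. The invariant element $\mathrm{pr}_1+\mathrm{pr}_2+\mathrm{pr}_3$ descends from $X^3$ to an element $t$ on $X^3/A_3$. Let $\iota\in H^d(S^d)$ be a generator. By (5) for rational cohomology, $t^*q^*\iota$ is the pullback of $(q^*\iota)^{[3]}$. Lemma 6 gives $\tilde s^*t^*q^*\iota=3\iota$. Multiplying $t\tilde s$ by a power of $3$ to clear denominators gives the required map $a$.

**The Hopf invariant.** Let $E$ be the vector bundle of rank $d+1$ over the suspension $\Sigma X$ whose clutching function is the identity of $X=\mathrm{SO}(d+1)$. Its Thom space is the mapping cone of a map $j\colon\Sigma^{d+1}X\to S^{d+1}$.

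A constant nonzero section over one cone of $\Sigma X$ becomes the first-column map $q$ in the trivialization over the other. The mod 2 Euler class $w_{d+1}(E)$ is therefore the suspension of $q^*\iota$. The Thom class $u$ satisfies $\mathrm{Sq}^{d+1}u=w_{d+1}(E)\,u$.

Since $a^*q^*\iota\ne0$ mod 2, naturality shows that $\mathrm{Sq}^{d+1}$ is nonzero in the mapping cone of $j\circ\Sigma^{d+1}a$. Thus an element of the stable homotopy group $\pi_d^s$ is detected by $\mathrm{Sq}^{d+1}$. By Adams (1960), this requires $d+1\in\{1,2,4,8\}$. □

### A.2 The general criterion

Cohomology of compact sets in this subsection is Čech cohomology. A root tower over a closed subset of $Z$ extends over $Z$, by using the same polynomials.

**Lemma 13** (Killing classes with finite coefficients)**.** *Let $Z\subset\mathbb R^p$ be compact and $j\ge1$. Every $\alpha\in H^j(Z;\mathbb Z/N)$ pulls back to zero on some root tower over $Z$.*

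*Proof.* A class of positive degree vanishes on a neighborhood of each point. So $\alpha$ vanishes on each member of a finite closed cover $Z_1,\dots,Z_m$. We induct on $j$, and for fixed $j$ on $m$. The case $m=1$ is trivial.

For $m>1$, kill $\alpha$ over $Z_1\cup\dots\cup Z_{m-1}$ and extend that tower over $Z$. After replacing $Z$ by the tower, we may assume that $Z=Z'\cup Z''$, with $\alpha$ zero on both closed sets. By Mayer–Vietoris, $\alpha=\delta\beta$ for some $\beta\in H^{j-1}(Z'\cap Z'';\mathbb Z/N)$.

If $j\ge2$, kill $\beta$ by induction and extend the tower over $Z$. By naturality, this kills $\alpha$.

If $j=1$, then $\beta$ is a locally constant function and lifts to $\mathbb Z$. Hence $\alpha$ is the reduction of an integral class. By polynomial approximation, that class is $[w]$ for a polynomial map $w\colon Z\to\mathbb C\setminus\{0\}$. On the root cover (7) we have $2N[\zeta]=2[w]$. First integral cohomology is torsion-free, so $[w]=N[\zeta]$ there, and $\alpha$ pulls back to zero. □

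*Proof of Theorem 2.* Proposition 5 and Lemma 6 show that the first condition implies the second. The second implies the third, because characteristic classes of positive degree lie in $\ker q^*$.

Assume the third condition. Let $BG\langle j\rangle$ be the $(j-1)$-connected cover of $BG$. Since $G$ is connected, $BG\langle2\rangle=BG$. Suppose that, over a root tower $Y\to B$, the classifying map of $q$ lifts to $BG\langle j\rangle$, where $j\ge2$. The obstruction to lifting it to $BG\langle j+1\rangle$ is the pullback $o\in H^j(Y;\pi_jBG)$ of the fundamental class.

Rationally, $BG$ is a product of Eilenberg–Mac Lane spaces, so the rationalized fundamental class comes from $BG$. Our assumption then makes $o$ rationally zero. Decompose the finitely generated group $\pi_jBG$ into cyclic summands. Each component of $o$ either has finite cyclic coefficients or is an integral torsion class. In the second case it is the Bockstein of a class of degree $j-1\ge1$ with finite cyclic coefficients. Finitely many applications of Lemma 13 therefore kill $o$.

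Let $D=\dim B$. Repeating this step gives a root tower $Y$ over which the classifying map lifts to the $D$-connected space $BG\langle D+1\rangle$. The map $Y\to B$ has finite fibers, so $\dim Y\le D$ (Hurewicz and Wallman, 1941, Theorem VI 7). The lift consequently factors up to homotopy through a complex of dimension at most $D$, and it is null-homotopic. Thus the bundle is trivial over $Y$, and Lemma 10 gives the first condition. □

### A.3 Almost every network

We prove Corollary 8 using two classical facts. Let $e_j$ be an orthonormal basis of Laplace eigenfunctions on $X=\mathrm{St}_{d,n}$, with eigenvalues $\lambda_j^2$ and $\lambda_j\geq0$.

First, a continuous function on $X$ is analytic exactly when its coefficients in this basis are $O(e^{-\varepsilon\lambda_j})$ for some $\varepsilon>0$ (Seeley, 1969).

Second, let $W\subset\mathbb C^P$ be a bounded domain, let $E\subset W\cap\mathbb R^P$ be compact of positive measure in $\mathbb R^P$, and let $C\subset W$ be compact. Then there is $\gamma>0$ such that
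$$\sup_C|h|\le\big(\sup_E|h|\big)^\gamma\tag{8}$$
for every holomorphic $h$ on $W$ with $|h|\le1$. This is the two-constants theorem for the nonpluripolar set $E$ (Klimek, 1991, Section 4.5).

Let $a_j(\theta)$ be the coefficients of the prediction of $f_\theta$, restricted to $X$. Every parameter with an analytic prediction lies in one of the compact sets
$$E_m=\{\theta:|\theta|\le m,\ |a_j(\theta)|\le m\,e^{-\lambda_j/m}\text{ for all }j\},\qquad m=1,2,\dots$$
Suppose some $E_m$ has positive measure, and fix $\theta_0\in\mathbb R^P$. Take a closed real ball containing $E_m$ and $\theta_0$. Since $X$ is compact, $f_\theta$ extends holomorphically in $\theta$ to a bounded connected complex neighborhood $W$ of this ball, with a uniform bound on $W\times X$. The frame consists of probability measures, so the $a_j$ are holomorphic and uniformly bounded on $W$.

By (8), the $a_j$ decay exponentially in $\lambda_j$, uniformly on a complex ball about $\theta_0$. Cauchy's estimates give the same decay for $\partial_\theta^\alpha a_j(\theta_0)$, for each fixed $\alpha$. Hence every parameter derivative of $f_\theta$, at every $\theta_0$, has an analytic prediction on $X$.

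Differentiating $\sigma(\langle v,A\rangle+c)$ in $v$ at $v=0$ gives $\sigma^{(|\alpha|)}(c)A^\alpha$. Since $\sigma$ is not a polynomial, the coefficient is nonzero for some $c$. So every monomial has an analytic prediction on $X$, which the proof of Theorem 1(b) rules out. Every $E_m$ therefore has measure zero. □
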